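\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{algorithm}{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}

\title{The number of shifted solves needed to find the eigenvalues of a non-Hermitian pencil inside a contour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FEAST and related eigensolvers spend most of their time on shifted linear systems. We study how many solves are necessary when the linear solver is a black box and arithmetic is exact. Let an $n\times n$ diagonalizable pencil have eigenvector condition number at most $\kappa$, and let its spectrum lie in two fixed finite unions of continua, $E$ inside the contour and $F$ outside. Let $\kappa\to\infty$, with $n$ at least a fixed power of $\log\kappa$. We prove that any randomized algorithm which decides, with error probability $\theta$, whether $E$ contains an eigenvalue needs $(1-2\theta-o(1))\capa(E,F)\log(\kappa\sqrt n)$ solves, where $\capa$ is the condenser capacity. The algorithm may choose shifts and right-hand sides adaptively and may solve adjoint systems. The constant is sharp as $\theta\to0$: if $E$ contains a bounded number of eigenvalues, then $(1+o(1))\capa(E,F)\log(\kappa\sqrt n)$ solves suffice to compute their whole eigenspace to accuracy polynomially small in $\kappa n$. If the shifts are prescribed, as in a quadrature rule, then a fixed number $s$ of eigenvalues costs asymptotically at least $s$ times as much in the worst case.
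\end{abstract}

\section{Introduction}
Let $A,B\in\C^{n\times n}$ and let $\Gamma$ be a Jordan curve. We are interested in the cost of finding the eigenvalues of
\begin{equation}\label{gep}
A{\bf x}=\lambda B{\bf x}
\end{equation}
that lie inside $\Gamma$. Their number, with multiplicity, is denoted by $s$, and the associated eigenspace by $\mathcal K$.

The Sakurai--Sugiura method \cite{SS}, its block Rayleigh--Ritz version \cite{IS} and FEAST \cite{Pol} approximate $\mathcal K$ by applying a quadrature rule to a contour integral of the resolvent. Yin, Chan and Yeung \cite{YCY} extended FEAST to non-Hermitian pencils by means of an oblique projection; a version that also solves adjoint systems is described in \cite{KPT}. An iteration of the method of \cite{YCY} solves $qt$ systems, where $q$ is the number of nodes and $t\ge s$ is the number of right-hand sides. That paper proposes stopping criteria meant to ensure that no eigenvalue is missed, and it leaves the reduction of the number of right-hand sides as future work. This raises two questions. How many solves must precede any reliable decision to stop? And how much of the product $qt$ can be saved?

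Optimality has so far been studied among rational filters. The best filters solve Zolotarev's third problem, whose asymptotic rate was found by Gon\v{c}ar \cite{Gon}. G\"uttel {\it et al.} \cite{GPTV} used Zolotarev filters in Hermitian FEAST, and Chen and Li \cite{CL} showed that the trapezoidal rule gives an asymptotically optimal filter for a disk. Huber {\it et al.} \cite{Hub} gave numerical evidence that moments can reduce the number of solves. These results do not restrict a method that chooses its shifts from what it has computed, such as Rayleigh quotient iteration or an adaptive rational Krylov method.

Lower bounds against all randomized algorithms are known for matrix-vector products. Simchowitz, El Alaoui and Recht \cite{SER} proved a bound of order $s\log n$ for the dominant eigenspace of a symmetric matrix. Chewi {\it et al.} \cite{Che} reduced adaptive algorithms to block Krylov methods. Their reduction was applied to general linear systems in \cite{DEM}, and was combined with Green's functions in \cite{CEMMU} to treat linear systems with normal matrices. In all these works every pole is at infinity. A shifted solve can be much more powerful, since one well-placed shift amplifies an eigenvector by an arbitrary factor. A lower bound must therefore show that the algorithm cannot learn where to place it.

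In this paper we prove such a bound. Suppose that the eigenvalues lie in fixed sets $E$ and $F$, inside and outside $\Gamma$, and that the eigenvector condition number is at most $\kappa$. The solver is a black box and arithmetic is exact. Let $\kappa\to\infty$, with $n$ at least a fixed power of $\log\kappa$. We show that deciding whether $s=0$ or $s=1$ with error probability $\theta$ takes at least
\[
(1-2\theta-o(1))\,\capa(E,F)\,\log(\kappa\sqrt n)
\]
solves. Without adjoint solves, the same holds for every fixed $\kappa>1$ as $n\to\infty$. Conversely, for bounded $s$ and polynomially small tolerance, $(1+o(1))\capa(E,F)\log(\kappa\sqrt n)$ solves suffice to compute all of $\mathcal K$. The algorithm that achieves this filters a single vector and then uses a few adaptive shifts. The adaptive shifts are essential: with prescribed shifts the worst-case cost is asymptotically at least $s$ times larger.

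The paper is organized as follows. Section 2 describes the model and the facts about rational functions that we need. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 treats prescribed shifts.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_i$ for the $i$th largest singular value. Gaussian vectors and matrices have independent standard complex normal entries. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change from line to line.

\section{Shifted solves and rational filters}
Let $E$ and $F$ be compact subsets of $\C$, inside and outside $\Gamma$ respectively. We assume that each is nonempty and has finitely many components, none of which is a point. Put $d={\rm dist}(E,F)$, let $\varrho$ be the minimum of $d$ and the diameters of the components of $F$, and set $\chi=2+{\rm diam}(F)/\varrho$.

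\subsection{The model}
The class $\mathcal P(n,\kappa)$ consists of the pencils (\ref{gep}) for which $B$ is nonsingular and
\[
M:=B^{-1}A=S\Lambda S^{-1},\qquad \|S\|\,\|S^{-1}\|\le\kappa,
\]
where $\Lambda$ is diagonal with entries in $E\cup F$. Define
\[
R_z(M)=(zI-M)^{-1}=(zB-A)^{-1}B\quad(z\in\C),\qquad R_\infty(M)=M .
\]
A {\it solve} takes a shift $z\in\C\cup\{\infty\}$ and a vector $v$, and returns $R_z(M)v$ or, on request, $R_z(M)^*v$. If $z$ is an eigenvalue, it reports only this fact.

An algorithm is a measurable randomized rule that chooses each solve from the earlier answers and has no other access to $A$ and $B$. It knows $E$, $F$, $n$ and $\kappa$, and all other computation is free. Our hard examples have $B=I$, so the lower bounds remain true if products with $B$ are free.

\subsection{Rational filters}
Let $h=1/\capa(E,F)$ be the modulus of the condenser $(E,F)$, normalized so that $h=\log(r_2/r_1)$ for concentric circles of radii $r_1<r_2$. Throughout,
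\[
H=\log(\kappa\sqrt n).
\]
Let $\Omega$ be the component of $(\C\cup\{\infty\})\setminus F$ that contains $E$. Let $g(\zeta,w)$ be its Green's function, extended by zero for $w\notin\Omega$. The Zolotarev number $Z_q$ is the infimum of $\max_F|r|/\min_E|r|$ over rational functions $r$ of degree at most $q$.

\begin{theorem}[\cite{Gon}, {\cite[Chapters II and VIII]{ST}}]\label{classical}
We have $Z_q^{1/q}\to e^{-h}$. Moreover, the Green equilibrium measure $\nu$ of $E$ is a probability measure on $E$ with $\int g(\lambda,w)\,d\nu(\lambda)\le h$ for all $w$.
\end{theorem}

Take $r$ with $|r|\ge1$ on $E$ and $|r|\le2Z_q$ on $F$, and put $r_q=\frac32 r/(r-\frac12)$. For large $q$, this function has degree at most $q$, has no pole in $E\cup F$, and satisfies
\begin{equation}\label{filter}
|r_q|\ge1\ \text{ on }E,\qquad |r_q|\le12Z_q\ \text{ on }F.
\end{equation}
It is a product of at most $q$ M\"obius functions, so applying $r_q(M)$ to a vector costs at most $q$ solves.

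In the other direction we need a discrete form of the Bernstein--Walsh inequality that is uniform in the poles. A function is {\it multi-affine} in a list of quantities if it is a linear combination of products in which each entry of the list occurs at most once.

\begin{lemma}\label{BW}
There are functions $g_z:E\to[0,\infty]$, $z\in\C\cup\{\infty\}$, with
\begin{equation}\label{mean}
\int g_z\,d\nu\le h,\qquad g_\lambda(\lambda)=\infty\quad(\lambda\in E),
\end{equation}
and for each $N\ge1$ a set $F_0\subset F$ of at most $C(\chi N^3)^2$ points, such that the following holds. If $N'\le N$, $z_1,\dots,z_{N'}\notin F_0$, and $r(\zeta)$ is multi-affine in $R_{z_1}(\zeta),\dots,R_{z_{N'}}(\zeta)$, then
\[
|r(\lambda)|\le2\exp\Big(\sum_i g_{z_i}(\lambda)\Big)\max_{F_0}|r|,\qquad \lambda\in E\setminus\{z_1,\dots,z_{N'}\}.
\]
\end{lemma}

\begin{proof}
If ${\rm dist}(z,F)<d/2$, let $\pi_z$ be the uniform probability measure on the circle of radius $d/2$ about $z$. Otherwise let $\pi_z$ be the point mass at $z$. Put $g_z(\zeta)=\int g(\zeta,w)\,d\pi_z(w)$. Then (\ref{mean}) follows from Theorem \ref{classical}.

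For finite $z$ let $\Theta_z(\zeta)=\exp\int\log|\zeta-w|\,d\pi_z(w)$. This equals $|\zeta-z|$ on $E$ and $\max(|\zeta-z|,d/2)$ on $F$. Write $r=p/\prod(z_i-\zeta)$ and $\Theta=\prod\Theta_{z_i}$, with products over the finite shifts. Then $p$ is a polynomial of degree at most $N'$. The function $\log|p|-\log\Theta-\sum_i g_{z_i}$ is subharmonic in $\Omega\cap\C$, and is bounded above near $\infty$ if $\infty\in\Omega$. The maximum principle gives
\[
|r(\lambda)|\le\exp\Big(\sum_i g_{z_i}(\lambda)\Big)\max_F\frac{|p|}{\Theta}.
\]

Let the last maximum be attained at $\zeta_*$. The component of $F$ through $\zeta_*$ contains a continuum $\mathcal C\ni\zeta_*$ that lies in the closed disk of radius $\varrho/(2N)$ about $\zeta_*$ and meets its boundary. The logarithmic capacity of $\mathcal C$ is at least a quarter of its diameter, hence at least $\varrho/(8N)$. Since $\log\Theta$ is $(2N/d)$-Lipschitz on $F$, we have $\max_{\mathcal C}|p|\le e|p(\zeta_*)|$.

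Pommerenke's inequality \cite{Pom} states that $\max_{\mathcal C}|p'|\le eN^2(2\capa\mathcal C)^{-1}\max_{\mathcal C}|p|$ for every continuum $\mathcal C$ and every $p$ of degree at most $N$. Here the factor is at most $11N^3/\varrho$. Applying it to all derivatives and summing the Taylor series, we get
\[
|p(\zeta)-p(\zeta_*)|\le e(e^{0.11}-1)|p(\zeta_*)|\le\tfrac13|p(\zeta_*)|
\qquad\text{if }|\zeta-\zeta_*|\le\frac{\varrho}{100N^3}.
\]
Let $F_0$ be a maximal $\varrho/(100N^3)$-separated subset of $F$. It has the stated size and contains such a point $\zeta$. There $\Theta(\zeta)\le e^{0.02}\Theta(\zeta_*)$, so
$|r(\zeta)|\ge|p(\zeta)|/\Theta(\zeta)\ge\frac12|p(\zeta_*)|/\Theta(\zeta_*)$.
\end{proof}

\section{A lower bound for adaptive shifts}
The optimality of a filter does not by itself bound the cost of an algorithm, as the next example shows.

\vspace{2mm}\noindent
\textsc{Example 1}: Let $E=\{|z|\le1-\delta\}$ with $0<\delta\le1/2$, and let $y$ be Gaussian. If $F=\{|z|=1+\delta\}$ and $\kappa=1$, then almost surely $s=0$ if and only if $\|My\|=(1+\delta)\|y\|$. Thus one solve decides the question. Next let $F=\{1+\delta\le|z|\le2\}$ and $\kappa\le1+\delta$. The singular values of $M$ lie in $[1,3]$ if $s=0$, while one of them is at most $1-\delta$ if $s>0$. A Chebyshev polynomial in $M^*M$ separates these cases with $O(\delta^{-1/2}\log n)$ solves, although $1/h$ is of order $1/\delta$.
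\vspace{2mm}

We shall show that non-normality removes all such shortcuts. Fix the number $N\ge1$ of solves, the set $F_0$ of Lemma \ref{BW}, and a point $\mu_0\in F_0$. Every point of $F_0$ will be an eigenvalue of every hard example. A solve with a shift in $F_0$ then has a known answer, so we assume that the algorithm skips it.

\subsection{Reduction to inner products}
Let $\mathcal A$ be the free unital algebra over $\C$ on the symbols $R_z,R_z^*$ with $z\notin F_0$, with its natural involution. For square matrices $X,X'$ of equal size, $f(X,X')$ denotes the result of substituting $R_z(X)$ for $R_z$ and $R_{\bar z}(X')$ for $R_z^*$. Matrices over $\mathcal A$ are evaluated entrywise, giving block matrices. We abbreviate $f(X,X^*)$ to $f(X)$. In particular, $f(\lambda)=f(\lambda,\bar\lambda)$ for a scalar $\lambda$.

A {\it chain} is a sequence of spaces of rows in $\mathcal A^{1\times m}$ of the form
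\begin{equation}\label{chain}
\V_0=\C^{1\times m},\qquad \V_i=\V_{i-1}+\C\,R^{(i)}f_i,\qquad f_i\in\V_{i-1},\quad R^{(i)}\in\{R_{z_i},R_{z_i}^*\}.
\end{equation}
Its length is at most $N$, and its last space is denoted by $\V$. Let $\Phi(\V)$ be the real space of all $\phi=\phi^*$ in the span of $\{f^*f':f,f'\in\V\}$. Let $y$ be the vector obtained by stacking independent Gaussian vectors $y_1,\dots,y_m\in\C^n$. The real and imaginary parts of the inner products of the vectors $f(X)y$, $f\in\V$, are then of the form
\begin{equation}\label{reading}
y^*\phi(X)y,\qquad\phi\in\Phi(\V).
\end{equation}
The following lemma adapts the simulation argument of \cite{Che} to shifted solves.

\begin{lemma}\label{sim}
Let $m\ge N$ and $n>2m$. For every algorithm making at most $N$ solves there is a randomized procedure with the following properties. It builds a chain adaptively, and it accesses $X$ only by reading a bounded number of values (\ref{reading}). For every $X$, it reproduces in distribution the run of the algorithm on $M=UXU^*$, with $U$ Haar unitary, until a shift equals an eigenvalue. The shifts of the chain are those of the run. Moreover, $U$ can be coupled with $y$ so that any $m-N$ vectors returned by the algorithm have the form $Uf(X)y$ with $f\in\V$.
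\end{lemma}

\begin{proof}
We expose $U$ gradually. At each stage $U$ is known on a subspace $\mathcal L$, and conditionally on this it is a uniformly distributed isometry from $\mathcal L^\perp$ onto $(U\mathcal L)^\perp$. The subspace $\mathcal L$ is spanned by vectors $f(X)y$, and the procedure stores the rows $f$ and the images $Uf(X)y$. Before the $i$th solve only $y_1,\dots,y_{i-1}$ have been used.

Write the $i$th right-hand side as $v=v'+\beta u$, where $v'\in U\mathcal L$ and $u\perp U\mathcal L$ is a unit vector. The vector $U^*u$ is uniform on the unit sphere of $\mathcal L^\perp$, and so is the normalized projection of $y_i$ onto $\mathcal L^\perp$. We take them to be equal and add $y_i$ to $\mathcal L$. Now $v=Uf_i(X)y$ with $f_i\in\V_{i-1}$, and the answer is the image under $U$ of $(R^{(i)}f_i)(X)y$. If the latter vector has a nonzero component orthogonal to $\mathcal L$, then $U$ maps its direction to a uniform unit vector of $(U\mathcal L)^\perp$. The procedure draws this vector and enlarges $\mathcal L$ again.

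All coefficients in these steps are determined by inner products of vectors $f(X)y$. Returned vectors are treated like right-hand sides, using $y_{N+1},\dots,y_m$.
\end{proof}

The next lemma expresses the familiar fact that the McMillan degree bounds the poles of all minors of a rational matrix. Let $G$ be the matrix over $\mathcal A$ whose rows are those of $I_m$, followed by $R^{(1)}f_1,R^{(2)}f_2,\dots$.

\begin{lemma}\label{minors}
For scalars $\zeta,\omega$, every minor of $G(\zeta,\omega)$ is multi-affine in the quantities $R^{(i)}(\zeta,\omega)$.
\end{lemma}

\begin{proof}
Use induction on the length of the chain. In a minor that involves the last row $R^{(i)}f_i$, take out the factor $R^{(i)}(\zeta,\omega)$. Since $f_i$ is a constant linear combination of the earlier rows, what remains is a linear combination of minors formed from those rows.
\end{proof}

\subsection{A family of $3\times3$ blocks}
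Choose $L$ with $1\le L\le(\kappa/9)^{1/3}$, and put
\[
K=\frac{\kappa}{9L^3}\ge1,\qquad\gamma=50\,e^{12N/L}.
\]
For $x\in\C^4$ and $\Lambda={\rm diag}(\mu_1,\mu_2,\mu_3)$ define
\[
S=\begin{bmatrix}1&\iu x_1&x_3+\iu x_4\\0&1&\iu x_2\\0&0&1\end{bmatrix},\qquad
S'=\begin{bmatrix}1&0&0\\-\iu x_1&1&0\\x_3-\iu x_4&-\iu x_2&1\end{bmatrix},
\]
and $D(x)=S\Lambda S^{-1}$, $D'(x)=S'^{-1}\bar\Lambda S'$. For real $x$ we have $D'(x)=D(x)^*$.

On the box $[-L,L]\times[-LK,LK]^3$, take the product grid with $8N$ Chebyshev zeros in each coordinate. Let $D_1,\dots,D_k$ list the matrices $D(x)$ for all grid points $x$ and all $(\mu_1,\mu_2,\mu_3)\in F_0^3$. Thus
\[
k=(8N)^4|F_0|^3\le(\chi N)^C .
\]
On the box, the eigenvector matrix $\tilde S=S\,{\rm diag}(1,1,1/(LK))$ satisfies $\|\tilde S\|_F^2\le7L^2$ and $\|\tilde S^{-1}\|_F^2\le11L^4K^2$. Hence every direct sum of blocks $D_j$ and scalars has an eigenvector matrix with condition number at most $9L^3K=\kappa$.

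For a matrix $\phi$ over $\mathcal A$, square in the case of $b$, put
\[
a(\phi)=\max_j\|\phi(D_j)\|,\qquad b(\phi)=\max_j|\tr\phi(D_j)-\tr\phi(D_k)| .
\]
Normal matrices would control $\phi$ only at the pairs $(\mu,\bar\mu)$, which is what makes Example 1 possible. Our blocks control it at all pairs $(\mu,\bar\mu')$, and they gain a power of $K$.

\begin{lemma}\label{blocks}
Suppose that all words in $\phi$ have length at most $2N$, and let $\mu,\mu'\in F_0$.
\begin{enumerate}
\item[(a)] $\|\phi(\mu,\bar\mu')-\phi(\mu_0)\|\le\gamma\,a(\phi)/K$.
\item[(b)] If $\phi$ is square and $\psi\in\mathcal A$ is the sum of its diagonal entries, then
\[
|\psi(\mu,\bar\mu')-\psi(\mu,\bar\mu_0)-\psi(\mu_0,\bar\mu')+\psi(\mu_0,\bar\mu_0)|\le\gamma\,b(\phi)/K^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $S^{\pm1}$ and $S'^{\pm1}$ have degree at most one in each $x_i$. So the entries of $\phi(D(x),D'(x))$ are polynomials of degree at most $4N$ in each $x_i$.

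Let $u$ be any polynomial with these degrees and with $|u|\le1$ on the grid. A polynomial of degree at most $4N$ in one variable is bounded on an interval by $\sqrt2$ times its maximum at $8N$ Chebyshev zeros \cite{EZ}. Thus $|u|\le4$ on the box. By Bernstein's ellipse bound, a polynomial of degree at most $4N$ that is bounded by one on $[-T,T]$ is bounded by $e^{4N|\zeta|/T}$ at $\zeta\in\C$. On the complex line
\[
x(\tau)=(-\iu,\,-\iu\tau,\,\tau/2,\,-\iu\tau/2)
\]
we therefore have $|u(x(\tau))|\le4e^{12N/L}$ for $|\tau|\le K$. Schwarz's lemma gives
\begin{equation}\label{schwarz}
|u(x(1))-u(x(0))|\le8e^{12N/L}/K,
\end{equation}
and $K$ may be replaced by $K^2$ if $u(x(\tau))$ is even in $\tau$.

At $\tau=0$ and $\tau=1$ the eigenvector matrices of $D$ and $D'$ are
\[
S=\begin{bmatrix}1&1&\tau\\0&1&\tau\\0&0&1\end{bmatrix},\qquad
S'^{-1}=\begin{bmatrix}1&0&0\\1&1&0\\\tau&\tau&1\end{bmatrix}.
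\]
For $\tau=1$, both $D$ and $D'$ are upper triangular in the basis ${\bf 1}=(1,1,1)^T$, $e_1$, $e_1+e_2$. The pairs of diagonal entries are
\begin{equation}\label{pairs1}
(\mu_3,\bar\mu_1),\quad(\mu_1,\bar\mu_2),\quad(\mu_2,\bar\mu_3).
\end{equation}
For $\tau=0$, both are upper triangular in the basis $e_1+e_2$, $e_1$, $e_3$, with pairs
\begin{equation}\label{pairs0}
(\mu_2,\bar\mu_1),\quad(\mu_1,\bar\mu_2),\quad(\mu_3,\bar\mu_3).
\end{equation}

(a): For unit vectors $v,v'$ let $u(x)=(v\otimes e_3)^*\phi(D(x),D'(x))(v'\otimes{\bf 1})$. On the grid, $|u|\le\sqrt3\,a(\phi)$. At $\tau=1$ the vector ${\bf 1}$ is a common right eigenvector, so $u=v^*\phi(\mu_3,\bar\mu_1)v'$. At $\tau=0$ the vector $e_3$ is a common left eigenvector, so $u=v^*\phi(\mu_3)v'$. By (\ref{schwarz}),
\[
\|\phi(\mu_3,\bar\mu_1)-\phi(\mu_3)\|\le8\sqrt3\,e^{12N/L}a(\phi)/K
\]
for all $\mu_1,\mu_3\in F_0$. Applied to $\phi^*$, this gives the same bound for $\phi(\mu_1,\bar\mu_3)-\phi(\mu_3)$. Now pass from $(\mu,\bar\mu')$ to $(\mu,\bar\mu)$, then to $(\mu,\bar\mu_0)$, and then to $(\mu_0,\bar\mu_0)$. Since $24\sqrt3<50$, the claim follows.

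(b): Let $u(x)=\tr\phi(D(x),D'(x))-\tr\phi(D_k)$, so that $|u|\le b(\phi)$ on the grid. Changing the signs of $x_2,x_3,x_4$ conjugates both $D$ and $D'$ by ${\rm diag}(1,1,-1)$. Hence $u(x(\tau))$ is even. Take $(\mu_1,\mu_2,\mu_3)=(\mu',\mu,\mu_0)$. By (\ref{pairs1}) and (\ref{pairs0}), $u(x(0))-u(x(1))$ is the expression in (b), and (\ref{schwarz}) applies with $K^2$.
\end{proof}

We can now bound the effect of an eigenvalue $\lambda\in E$ on every value that the procedure can read. For a chain with shifts $z_i$, put
\[
P(\lambda)=\sum_i g_{z_i}(\lambda).
\]

\begin{lemma}\label{key}
Suppose that $P(\lambda)<\infty$, and let $\rho=2\gamma e^{P(\lambda)}/K$. For every $\phi\in\Phi(\V)$,
\[
\|\phi(\lambda)-\phi(\mu_0)\|\le2m^2\rho\,a(\phi)+\rho^2\,b(\phi).
\]
\end{lemma}

\begin{proof}
Put $\tilde\phi=\phi-\phi(\mu_0)$ and $\Delta=\tilde\phi(\lambda)$. Since $\V$ contains the constant rows, $\tilde\phi=G^*TG$ for a constant matrix $T$. By Lemma \ref{minors} and the Cauchy--Binet formula, every minor of $\tilde\phi(\zeta,\omega)$ is multi-affine in the quantities $R_{z_i}(\zeta)$ and $R_{\bar z_i}(\omega)$. For any function $r$ of this kind, Lemma \ref{BW} in $\zeta$ and its complex conjugate in $\omega$ give
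\begin{equation}\label{BW2}
|r(\lambda,\bar\lambda)|\le4e^{2P(\lambda)}\max_{\mu,\mu'\in F_0}|r(\mu,\bar\mu')|.
\end{equation}
With Lemma \ref{blocks}(a), this bounds every $2\times2$ minor of $\Delta$ by $(\rho\,a(\phi))^2$. The matrix of these minors has order at most $m^2$ and norm $\sigma_1(\Delta)\sigma_2(\Delta)$. Hence $\sigma_2(\Delta)\le m\rho\,a(\phi)$ if $m\ge2$.

With $\psi$ as in Lemma \ref{blocks}(b), write
\begin{align*}
\tr\Delta={}&[\psi(\lambda,\bar\lambda)-\psi(\lambda,\bar\mu_0)-\psi(\mu_0,\bar\lambda)+\psi(\mu_0)]\\
&+[\psi(\lambda,\bar\mu_0)-\psi(\mu_0)]+[\psi(\mu_0,\bar\lambda)-\psi(\mu_0)].
\end{align*}
By (\ref{BW2}) and Lemma \ref{blocks}(b), the first bracket is at most $\rho^2b(\phi)$ in modulus. Each of the others involves only one variable, so by Lemmas \ref{BW} and \ref{blocks}(a) it is at most $m\rho\,a(\phi)$. Finally, $\Delta$ is Hermitian, so $\|\Delta\|\le|\tr\Delta|+(m-1)\sigma_2(\Delta)$.
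\end{proof}

\subsection{Hiding one eigenvalue}
As in \cite{Che}, we repeat each block many times, so that the values (\ref{reading}) depend on Wishart matrices. Their fluctuations, of order $\sqrt n$, will hide the first term in Lemma \ref{key}. We also make the multiplicities random. The resulting fluctuations, of order $n$, will hide the second term. Up to factors polynomial in $\chi N$, both terms then stay hidden until $\rho$ reaches $\sqrt n$.

Write $n-1=3n'+n''$ with $0\le n''\le2$, and let $n_*=\lfloor n'/(2k)\rfloor$. Let $n_1,\dots,n_{k-1}$ be independent and uniform on $\{n_*+1,\dots,2n_*\}$, and put $n_k=n'-\sum_{j<k}n_j\ge2n_*$. Define
\begin{equation}\label{hard}
X_\lambda=\Big(\bigoplus_{j=1}^kD_j^{\oplus n_j}\Big)\oplus\mu_0I_{n''}\oplus[\lambda],\qquad\lambda\in E\cup\{\mu_0\}.
\end{equation}
The pencil $(UX_\lambda U^*,I)$ belongs to $\mathcal P(n,\kappa)$. It has $s=1$ if $\lambda\in E$ and $s=0$ if $\lambda=\mu_0$. Splitting $y$ according to the blocks, we obtain
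\begin{equation}\label{split}
y^*\phi(X_\lambda)y=\ell_\phi(W)+\sum_{i=1}^{n''}w_i^*\phi(\mu_0)w_i+w^*\phi(\lambda)w,\qquad
\ell_\phi(W)=\sum_j\tr(\phi(D_j)W_j).
\end{equation}
Here $w,w_i\in\C^m$ are Gaussian and independent of $W=(W_1,\dots,W_k)$. Given the multiplicities, the $W_j$ are independent complex Wishart matrices of order $3m$ with $n_j$ degrees of freedom.

Let $0<\eta<1$, $J=3km/\eta$ and $\alpha=J^{-7}$. On the space $\mathcal W$ of $k$-tuples of Hermitian matrices of order $3m$, we use the Euclidean norm whose dual norm at $\ell(W)=\sum_j\tr(T_jW_j)$ is given by
\begin{equation}\label{dual}
\|\ell\|_*^2=\alpha^2n\sum_j\|T_j\|_F^2+\alpha^2n^2\sum_{j<k}(\tr T_j-\tr T_k)^2 .
\end{equation}

\begin{lemma}\label{wishart}
Let $n\ge J^{16}$, and let $p$ be the density of $W$. There is a function $p_0$ with $0\le p_0\le p$ and $\int p_0\ge1-C\eta$ such that $p(W+\Xi)\ge(1-C\eta)p_0(W)$ for all $W$ and all $\Xi$ in the unit ball of $\mathcal W$.
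\end{lemma}

\begin{proof}
Put $m'=3m$, and note that $n_*\ge n/(8k)$. The Wishart density with $l$ degrees of freedom is \cite{Goo}
\[
p^{(l)}(Y)=\frac{(\det Y)^{l-m'}e^{-\tr Y}}{\pi^{m'(m'-1)/2}\prod_{i=1}^{m'}(l-i)!},\qquad Y\succ0 .
\]
Let $l\ge n_*$ and $\|Z\|_F\le2J\sqrt l$. Expanding $\log\det(I+Z/l)$ to second order and using Stirling's formula gives
\begin{equation}\label{local}
\log p^{(l)}(lI+Z)=c_{m'}-\frac{m'^2}{2}\log l-\frac{\|Z\|_F^2}{2l}+O\Big(\frac{J^3}{\sqrt l}\Big),
\end{equation}
where $c_{m'}$ depends only on $m'$. The error term is $O(J^{-4})$.

Call $(n_1,\dots,n_k,W)$ good if $\|W_j-n_jI\|_F\le J\sqrt{n_j}$ for all $j$, and each $n_j$ with $j<k$ is farther than $2\alpha n$ from the ends of its range. The conditional mean of $\|W_j-n_jI\|_F^2$ is $m'^2n_j$. So the probability of not being good is at most $km'^2/J^2+Ck^2\alpha\le C\eta$. Let $p_0(W)$ be the joint density summed over the multiplicities for which $(n_1,\dots,n_k,W)$ is good.

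By (\ref{dual}), an element of the unit ball has the form $\Xi_j=Z_j+t_jI$, where $\|Z_j\|_F\le\alpha\sqrt n$, $|t_j|\le\alpha n$ for $j<k$, and $\sum_jt_j=0$. Round $t_1,\dots,t_{k-1}$ to integers, adjust $t_k$, and absorb the differences in the $Z_j$. Since $k\sqrt{m'}\le J\le\alpha\sqrt n$, the same bounds then hold with $2\alpha$ in place of $\alpha$.

Now replace a good configuration $(n_j,W_j)_j$ by $(n_j+t_j,W_j+\Xi_j)_j$. The new multiplicities have the same probability as the old ones. Each $n_j$ changes by a relative amount $O(k^2\alpha)$, so $(W_j-n_jI)/\sqrt{n_j}$ changes by $O(J^3\alpha)$ in the Frobenius norm. By (\ref{local}), the logarithm of the joint density changes by $k\cdot O(J^4\alpha+J^{-4})=O(\eta)$. Summing over the good multiplicities proves the lemma.
\end{proof}

The next lemma is a form of the standard principle that adaptive measurements do not alter a likelihood. A {\it probe} on a Euclidean space $\mathcal W$ is a pair $(\ell,\xi)$ of a linear functional and a real number. Its answer is $\ell(W)$ in experiment 0 and $\ell(W)+\xi$ in experiment 1.

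\begin{lemma}\label{adaptive}
Let a deterministic measurable procedure choose a bounded number of probes adaptively. There is a volume-preserving bijection $\mathcal T$ of $\mathcal W$ with the following property. Suppose that every linear combination $(\ell,\xi)$ of the probes chosen in experiment 0 at $W$ satisfies $|\xi|\le\|\ell\|_*$. Then $\mathcal TW-W$ lies in the unit ball, and experiment 1 at $\mathcal TW$ gives the same answers as experiment 0 at $W$.
\end{lemma}

\begin{proof}
Identify functionals with vectors, and run experiment 0 at $W$. Apply the Gram--Schmidt process to the functionals as they appear, skip the dependent ones, and perform the same operations on the numbers $\xi$. When the run ends, complete the result to an orthonormal basis by a fixed rule, giving the added vectors the number zero. This produces pairs $(u_i,\xi_i)$.

With $x_i=\langle u_i,W\rangle$, the pair $(u_i,\xi_i)$ depends only on $x_1,\dots,x_{i-1}$. By Fubini's theorem and induction on the dimension, both $x\mapsto\sum x_iu_i$ and $x\mapsto\sum(x_i-\xi_i)u_i$ are volume-preserving bijections. Hence so is $\mathcal TW=W-\Xi$, where $\Xi=\sum\xi_iu_i$.

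The pair $(\Xi,\|\Xi\|^2)$ is a combination of the chosen probes, so the hypothesis gives $\|\Xi\|\le1$. If $(\ell,\xi)$ is a chosen probe, then $(0,\xi-\ell(\Xi))$ is also such a combination, so $\xi=\ell(\Xi)$. Thus $\ell(\mathcal TW)+\xi=\ell(W)$, and the two runs agree by induction on the probes.
\end{proof}

\subsection{The main theorem}
We now combine these lemmas.

\begin{theorem}\label{main}
There is an absolute constant $C_1$ with the following property. Let $0\le\theta<1/2$. Suppose that an algorithm makes at most $N$ solves and, for every pencil in $\mathcal P(n,\kappa)$ with $s\le1$, returns $s$ with probability at least $1-\theta$.
\begin{enumerate}
\item[(a)] If $0<\eta<1$, $1\le L\le(\kappa/9)^{1/3}$ and $n\ge(\chi N/\eta)^{C_1}$, then
\[
N\Big(h+\frac{12}{L}\Big)\ge(1-2\theta-\eta)\log(\kappa\sqrt n)-C_1\log\frac{\chi NL}{\eta}.
\]
\item[(b)] Fix $E$, $F$ and $\theta$. If $\kappa\to\infty$ and $n\ge(\log\kappa)^{2C_1}$, then
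\begin{equation}\label{asym}
N\ge(1-2\theta-o(1))\capa(E,F)\log(\kappa\sqrt n).
\end{equation}
\item[(c)] If the algorithm makes no adjoint solves, then (\ref{asym}) also holds for fixed $E$, $F$, $\theta$ and fixed $\kappa>1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a): Take $m=N$. For large $C_1$ we have $n\ge J^{16}$. Run the procedure of Lemma \ref{sim} on the matrices (\ref{hard}), letting it stop if its readings are not consistent with a Gram matrix. Write $\Pr_0$ for probability when $X=X_{\mu_0}$. Define $H_0$ by
\[
\frac{2\gamma e^{H_0}}{K}=\frac{\eta\alpha\sqrt n}{4m^3},
\qquad\text{so that}\qquad
H_0\ge H-\frac{12N}{L}-C\log\frac{\chi NL}{\eta}.
\]

Fix $\lambda\in E$, and condition on $w$, the $w_i$ and the randomness of the procedure. By (\ref{split}), after subtraction of a known number, a reading is the answer to the probe
\[
(\ell_\phi,\xi_\phi),\qquad\xi_\phi=w^*(\phi(\lambda)-\phi(\mu_0))w .
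\]
Experiment 0 corresponds to $X_{\mu_0}$ and experiment 1 to $X_\lambda$. Once a shift equals $\lambda$ we set $\xi_\phi=0$. Such runs have $P(\lambda)=\infty$ and are excluded in what follows.

Suppose that $\|w\|^2\le m/\eta$, which has probability at least $1-\eta$. Let $\mathcal G$ be the set of $W$ for which experiment 0 returns $s=0$ and has $P(\lambda)\le H_0$. By (\ref{dual}),
\[
a(\phi)\le\frac{\|\ell_\phi\|_*}{\alpha\sqrt n},\qquad b(\phi)\le\frac{\|\ell_\phi\|_*}{\alpha n}.
\]
For $W\in\mathcal G$ and all $\phi\in\Phi(\V)$, Lemma \ref{key} therefore gives
\[
|\xi_\phi|\le\frac m\eta\Big(\frac{2m^2\rho}{\alpha\sqrt n}+\frac{\rho^2}{\alpha n}\Big)\|\ell_\phi\|_*\le\|\ell_\phi\|_* .
\]
Since $\Phi(\V)$ is a linear space, Lemma \ref{adaptive} applies. On $\mathcal T\mathcal G$, experiment 1 never uses the shift $\lambda$ and returns the wrong answer $s=0$. By Lemma \ref{wishart},
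\[
\int_{\mathcal T\mathcal G}p=\int_{\mathcal G}p\circ\mathcal T\ge(1-C\eta)\int_{\mathcal G}p_0\ge\int_{\mathcal G}p-C\eta .
\]
Removing the conditioning, we obtain
\[
\theta\ge1-\theta-{\Pr}_0\{P(\lambda)>H_0\}-C\eta\qquad\text{for every }\lambda\in E .
\]

Under $\Pr_0$ the shifts do not depend on $\lambda$, and $\int P\,d\nu\le Nh$ in every run by (\ref{mean}). If $H_0>0$, integration with respect to $\nu$ and Markov's inequality give
\[
Nh\ge(1-2\theta-C\eta)H_0 .
\]
We may assume that the factor in parentheses is positive, and then the inequality is also true for $H_0\le0$. Replacing $\eta$ by $\eta/C$ proves (a).

(b): We may assume that $N\le H/h$. For fixed $\eta$ and $L$, the hypotheses of (a) then hold for large $\kappa$, and $\log N=o(H)$. Now let $\eta\to0$ and $L\to\infty$.

(c): Replace the box by a cube $[-c,c]^4$, with $c=c(\kappa)$ so small that $\|S\|,\|S^{-1}\|\le\sqrt\kappa$ on it. An element $f\in\mathcal A$ without adjoint symbols satisfies $f(D,D')=Sf(\Lambda)S^{-1}$ and $f^*(D,D')=S'^{-1}f(\Lambda)^*S'$. For $\phi\in\Phi(\V)$, the entries of $\phi(D(x),D'(x))$ thus have degree at most $4$ in each $x_i$, whatever $N$ is. So the proof of Lemma \ref{blocks} works for these $\phi$ with $K=1$ and with $\gamma\ge1$ depending only on $\kappa$. The remaining arguments are unchanged and give $H_0\ge\log\sqrt n-C\log(\chi N/\eta)-\log\gamma$. We conclude as in (b).
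\end{proof}

Example 1 shows that (c) fails for $\kappa=1$, and that with adjoint solves (\ref{asym}) can fail for fixed $\kappa$ close to one. Since part (a) is uniform in $E$ and $F$, it also applies when eigenvalues approach the contour.

\vspace{2mm}\noindent
\textsc{Example 2}: Let $E=\{|z|\le1-\delta\}$ and $F=\{1+\delta\le|z|\le2\}$ with $0<\delta\le1/2$. Then $h\le3\delta$ and $\chi\le3/\delta$. Suppose that $\kappa\ge9\delta^{-3}$ and $n\ge(\delta^{-1}\log\kappa)^C$. Either $N\ge H/\delta$, or part (a) applies with $L=1/\delta$, $\theta=1/3$ and $\eta=1/6$. In both cases
\[
N\ge c\,\delta^{-1}\log(\kappa n).
\]
For a Hermitian matrix with spectrum in the same sets, a Zolotarev filter \cite{GPTV} needs only $O(\log(1/\delta)\log n)$ solves. No choice of quadrature rule, test subspace or stopping criterion recovers this dependence on $\delta$ for non-Hermitian problems.

\section{An algorithm that attains the bound}
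Suppose that an upper bound $t\ge s$ is known. In this section we compute $s$ and $\mathcal K$ at asymptotically the cost in (\ref{asym}). The ingredients are classical. As in \cite{SS}, one filtered vector is used to locate the eigenvalues, here through the minimization property of Arnoldi's polynomial \cite{Saad}. Inverse iteration on a block then recovers the eigenspace, including multiplicities. No separation between the eigenvalues in $E$ is assumed.

\begin{algorithm}\label{alg}
Input a pencil in $\mathcal P(n,\kappa)$, a bound $t\ge\max(s,1)$, and $\epsilon,\eta\in(0,1)$. The function ``{\sc Eigenspace}'' returns an orthonormal basis $X$ of an approximation to $\mathcal K$.
\end{algorithm}
\begin{tabbing}
x\=xxx\=xxx\=xxx\kill
\>Function $X=\textsc{Eigenspace}(A,B,E,F,\kappa,t,\epsilon,\eta)$\\
\>1.\>Set $q=\lceil(1+2\eta)H/h\rceil$. Draw a Gaussian vector $y$ and compute $u=r_q(M)y$.\\
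\>2.\>Compute $Mu,\dots,M^tu$, and find a monic $p$ of degree $t$ minimizing $\|p(M)u\|$.\\
\>3.\>Move each zero of $p$ to a nearest point of $E$, and add a random number,\\
\>\>uniform in the disk of radius $e^{-\eta H}$. Call the results $a_1,\dots,a_t$.\\
\>4.\>Set $j=\lceil(8H+2\log(1/\epsilon))/(\eta H)\rceil$ and $f(\zeta)=\prod_{i=1}^t\big(\frac{d/2}{a_i-\zeta}\big)^j$.\\
\>5.\>Draw a Gaussian matrix $Y\in\C^{n\times t}$ and compute $\hat U=f(M)Y$.\\
\>6.\>Return the left singular vectors of $\hat U$ whose singular values exceed $\kappa\|Y\|$.
\end{tabbing}

\begin{theorem}\label{upper}
Fix $E$, $F$, $t$, $\eta$ and $\theta>0$, and let $H$ be sufficiently large. For every pencil in $\mathcal P(n,\kappa)$ with $s\le t$, with probability at least $1-\theta$, Algorithm \ref{alg} returns exactly $s$ vectors, and the sine of the largest angle between their span and $\mathcal K$ is at most $\epsilon$. It uses at most $q+t+jt^2$ solves, none of them adjoint. If $\log(1/\epsilon)=o(H^2)$, then letting $\eta\to0$ slowly makes this number
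\[
(1+o(1))\capa(E,F)\log(\kappa\sqrt n).
\]
\end{theorem}

\begin{proof}
The count follows from lines 1, 2 and 5. Almost surely no $a_i$ is an eigenvalue. In this proof $c$ and $C$ may depend on $E$, $F$, $t$ and $\theta$.

Let $Q$ be the spectral projector onto $\mathcal K$, and fix a unit left eigenvector $v_\lambda$ for each eigenvalue $\lambda\in E$. With probability at least $1-\theta$,
\[
\|y\|,\|Y\|\le C\sqrt n,\qquad|v_\lambda^*y|\ge c\ \text{ for all }\lambda,\qquad\sigma_s(QY)\ge c\ \text{ if }s\ge1 .
\]
For the last bound, note that the nonzero singular values of a projector are at least one. Hence $\sigma_s(QY)$ is at least the smallest singular value of an $s\times t$ Gaussian matrix.

By Theorem \ref{classical} and (\ref{filter}), $|r_q|\le e^{-(1+\eta)H}$ on $F$ for large $H$. Let $p_*$ be monic of degree $t$, with all zeros in $E$, and vanishing at every eigenvalue in $E$. For each such eigenvalue $\lambda$,
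\[
c|p(\lambda)|\le|v_\lambda^*p(M)u|\le\|p_*(M)u\|\le C\kappa\sqrt n\,e^{-(1+\eta)H}=Ce^{-\eta H}.
\]
Moving a zero to a nearest point of $E$ at most doubles its distance from $\lambda$. The random perturbations change the product of the distances by $O(e^{-\eta H})$. Thus $\prod_i|a_i-\lambda|\le Ce^{-\eta H}$. For large $H$ it follows that
\[
|f(\lambda)|\ge e^{j\eta H/2}\ge e^{4H}/\epsilon,\qquad |f|\le1\ \text{ on }F .
\]

Put $\beta=\kappa\|Y\|\le Ce^H$. In the splitting $\hat U=f(M)QY+f(M)(I-Q)Y$, the second term has norm at most $\beta$. This settles the case $s=0$. If $s\ge1$, the first term has range $\mathcal K$, and its $s$th singular value is at least $ce^{4H}/(\kappa\epsilon)\ge3\beta/\epsilon$. So exactly $s$ singular values of $\hat U$ exceed $\beta$, and they are at least $2\beta/\epsilon$. A unit vector in the returned span is therefore $\hat Uv$ with $\|v\|\le\epsilon/(2\beta)$, and its distance from $\mathcal K$ is at most $\beta\|v\|<\epsilon$.
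\end{proof}

\section{Prescribed shifts}
An algorithm has {\it prescribed shifts} if it takes its shifts from a list $z_1,\dots,z_N$ fixed in advance and uses each entry at most once. The list may contain repetitions. The order of the solves and the right-hand sides may still be adaptive. This class contains the methods of \cite{SS,IS,Pol,YCY,KPT} with a fixed quadrature rule and a bound on the total number of solves, since they use all nodes equally often. We show that a multiple eigenvalue forces any such method to pay the full price $s$ times.

\begin{theorem}\label{fixed}
There is an absolute constant $C_2$ with the following property. Let $s\ge1$, $0<\epsilon\le1/2$, $1\le L\le(\kappa/9)^{1/3}$ and $n\ge(\chi(N+s))^{C_2}$. Suppose that an algorithm has $N$ prescribed shifts. Suppose also that, for every pencil in $\mathcal P(n,\kappa)$ with $s$ eigenvalues in $E$, it returns with probability at least $1/2$ an $s$-dimensional subspace whose largest angle with $\mathcal K$ has sine at most $\epsilon$. Then
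\[
N\Big(h+\frac{12s}{L}\Big)\ge s\log\frac{\kappa\sqrt n}{\epsilon}-C_2\,s\log\big(\chi(N+s)L\big).
\]
In particular, if $E$, $F$ and $s$ are fixed, $\kappa\to\infty$ and $n\ge(\log(\kappa/\epsilon))^{2C_2}$, then
\[
N\ge(1-o(1))\,s\,\capa(E,F)\log(\kappa\sqrt n/\epsilon).
\]
\end{theorem}

\begin{proof}
By (\ref{mean}) there is $\lambda\in E$ with $\sum_{i=1}^Ng_{z_i}(\lambda)\le Nh$. This point is not on the list. Let $m=N+s$ and $l=\lfloor(n-s)/(3k)\rfloor\ge n/(6k)$, and take
\[
X=\Big(\bigoplus_{j=1}^kD_j^{\oplus l}\Big)\oplus\mu_0I\oplus\lambda I_s ,
\]
where the middle block fills the remaining dimensions. By Lemma \ref{sim}, the subspace returned for $UXU^*$ has an orthonormal basis $Uf^{(i)}(X)y$ with $f^{(1)},\dots,f^{(s)}\in\V$. Let $f$ be the $s\times m$ matrix with these rows.

Define $W_j$ as in (\ref{split}), and let the rows of $Y_0\in\C^{m\times s}$ consist of the last $s$ entries of $y_1,\dots,y_m$. By Markov's inequality, the event
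\[
W_j\succeq\tfrac l2I\ \text{ for all }j,\qquad\|Y_0\|\le4m
\]
fails with probability at most $36km^2/l+1/16<1/2$. So there is an outcome in which this event holds and the algorithm succeeds. Fix such an outcome.

Each basis vector is within $\epsilon$ of $\mathcal K$, so $\tr(f^{(i)}(D_j)W_jf^{(i)}(D_j)^*)\le\epsilon^2$ for all $i$ and $j$. Therefore
\[
a(f)\le\epsilon\sqrt{2s/l}\le1/(16m).
\]
The coordinates of the basis vectors in $\mathcal K$ are the rows of $f(\lambda)Y_0$. Hence $\sigma_s(f(\lambda)Y_0)\ge\sqrt{1-\epsilon^2}\ge1/2$, and $\sigma_s(f(\lambda))\ge1/(8m)$. One of the blocks $D_j$ is $\mu_0I_3$, so $\|f(\mu_0)\|\le a(f)$. Thus $\tilde f=f-f(\mu_0)$ satisfies $\sigma_s(\tilde f(\lambda))\ge1/(16m)$.

The rows of $\tilde f$ lie in $\V$. By Lemma \ref{minors}, the $s\times s$ minors of $\tilde f(\zeta,\omega)$ are multi-affine in the $R^{(i)}(\zeta,\omega)$. By Lemma \ref{blocks}(a), they are at most $(\gamma a(f)/K)^s$ in modulus at every $(\mu,\bar\mu')$ with $\mu,\mu'\in F_0$. Apply Lemma \ref{BW} in $\zeta$ with the shifts of the ordinary solves, and its conjugate in $\omega$ with the shifts of the adjoint solves. Each entry of the list is counted at most once, so the minors of $\tilde f(\lambda)$ are at most $4e^{Nh}(\gamma a(f)/K)^s$. The Cauchy--Binet formula now gives
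\[
(16m)^{-s}\le\det\big(\tilde f(\lambda)\tilde f(\lambda)^*\big)^{1/2}\le4\,m^{s/2}e^{Nh}\Big(\frac{\gamma\epsilon}{K}\sqrt{\frac{12ks}{n}}\Big)^{s}.
\]
Taking logarithms proves the first claim. The second follows as in Theorem \ref{main}(b).
\end{proof}

Filtering a block comes within a factor of two of this bound. Indeed, for an $n\times s$ Gaussian matrix $Y$, the estimates in the proof of Theorem \ref{upper} give $\sigma_s(r_q(M)QY)\ge c/\kappa$ and $\|r_q(M)(I-Q)Y\|\le C\kappa\sqrt n\,Z_q$. Hence $(1+o(1))\,s\,\capa(E,F)\log(\kappa^2\sqrt n/\epsilon)$ prescribed shifts suffice for fixed $s$.

\section{Conclusions}
For large, increasingly non-normal pencils with a bounded number of eigenvalues inside the contour, the number of shifted solves needed for small error probability is $\capa(E,F)\log(\kappa\sqrt n)$ to leading order. Deciding whether there is an eigenvalue inside the contour costs as much as computing the whole eigenspace to polynomially small error. The factor $s$ in the cost of FEAST cannot be removed in the worst case while the shifts are prescribed, but a bounded number of adaptive shifts removes it.

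These results count solves in exact arithmetic. They do not count factorizations, and they do not cover methods that read other information, such as determinants, from the factors. We have not studied the stability of Algorithm \ref{alg} in floating-point arithmetic. The sharp constant for bounded $\kappa$ with adjoint solves remains open, as does the cost when $s$ grows with $n$.

\begin{thebibliography}{99}

\bibitem{CEMMU} {\sc C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel}, {\em A new angle on matrix-vector complexity}, arXiv:2611.31955, 2026.

\bibitem{CL} {\sc Y. Chen and Y. Li}, {\em Interior eigensolver based on rational filter with composite rule}, arXiv:2310.18043, 2023.

\bibitem{Che} {\sc S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan}, {\em Query lower bounds for log-concave sampling}, arXiv:2304.02599, 2023.

\bibitem{DEM} {\sc M. Derezi\'nski, E. N. Epperly, and R. A. Meyer}, {\em The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

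\bibitem{EZ} {\sc H. Ehlich and K. Zeller}, {\em Schwankung von Polynomen zwischen Gitterpunkten}, Math. Z., 86 (1964), pp.~41--44.

\bibitem{Gon} {\sc A. A. Gon\v{c}ar}, {\em Zolotarev problems connected with rational functions}, Math. USSR-Sb., 7 (1969), pp.~623--635.

\bibitem{Goo} {\sc N. R. Goodman}, {\em Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction)}, Ann. Math. Statist., 34 (1963), pp.~152--177.

\bibitem{GPTV} {\sc S. G\"uttel, E. Polizzi, P. T. P. Tang, and G. Viaud}, {\em Zolotarev quadrature rules and load balancing for the FEAST eigensolver}, SIAM J. Sci. Comput., 37 (2015), pp.~A2100--A2122.

\bibitem{Hub} {\sc S. Huber, Y. Futamura, M. Galgon, A. Imakura, B. Lang, and T. Sakurai}, {\em Flexible subspace iteration with moments for an effective contour integration-based eigensolver}, arXiv:2010.10162, 2020.

\bibitem{IS} {\sc T. Ikegami and T. Sakurai}, {\em Contour integral eigensolver for non-Hermitian systems: a Rayleigh--Ritz-type approach}, Taiwanese J. Math., 14 (2010), pp.~825--837.

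\bibitem{KPT} {\sc J. Kestyn, E. Polizzi, and P. T. P. Tang}, {\em FEAST eigensolver for non-Hermitian problems}, arXiv:1506.04463, 2015.

\bibitem{Pol} {\sc E. Polizzi}, {\em Density-matrix-based algorithm for solving eigenvalue problems}, Phys. Rev. B, 79 (2009), 115112.

\bibitem{Pom} {\sc Ch. Pommerenke}, {\em On the derivative of a polynomial}, Michigan Math. J., 6 (1959), pp.~373--375.

\bibitem{Saad} {\sc Y. Saad}, {\em Numerical Methods for Large Eigenvalue Problems}, revised ed., SIAM, Philadelphia, 2011.

\bibitem{ST} {\sc E. B. Saff and V. Totik}, {\em Logarithmic Potentials with External Fields}, Springer, Berlin, 1997.

\bibitem{SS} {\sc T. Sakurai and H. Sugiura}, {\em A projection method for generalized eigenvalue problems using numerical integration}, J. Comput. Appl. Math., 159 (2003), pp.~119--128.

\bibitem{SER} {\sc M. Simchowitz, A. El Alaoui, and B. Recht}, {\em Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, arXiv:1804.01221, 2018.

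\bibitem{YCY} {\sc G. Yin, R. H. Chan, and M.-C. Yeung}, {\em A FEAST algorithm with oblique projection for generalized eigenvalue problems}, arXiv:1404.1768, 2014.

\end{thebibliography}
\end{document}
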